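# The Reproductive Property of $q$-Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $V$ is the variance function of a natural exponential family, then so is $V/\lambda$ for $\lambda=2,3,\dots$. For free exponential families this holds for all real $\lambda\ge1$. We study the corresponding question for the $q$-exponential families of Bryc and Ismail, with means near $0$. When $0<|q|<1$, every $\lambda\neq1$ fails for some three-point generating measure. When $0\le q<1$, all $\lambda$ above a threshold work for all generating measures on $[-R,R]$ with mean $0$ and variance $1$. The best threshold exceeds $1$ by $(q+q^2R^2)/(1-q)$, up to absolute constant factors. For $|q|<1$ we also show that any function which is real analytic and positive at $0$ becomes a $q$-variance function after division by a large enough $\lambda$, and we construct non-quadratic variance functions for which all $\lambda>0$ work.

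*Mathematics Subject Classification.* Primary: 62E10. Secondary: 46L54, 39A13, 60J25.

*Key words and phrases.* Variance function, $q$-derivative, dispersion model, free convolution power, Cauchy–Stieltjes transform.

## 1. Introduction

### 1.1. The Parameter $\lambda$ in Exponential Families

May [12] and Ismail and May [9] studied approximation operators whose kernels are probability measures solving
$$\frac{\partial W_\lambda}{\partial m}=\lambda W_\lambda\,\frac{u-m}{V(m)}.\tag{1.1}$$
Suppose that $V$ is the variance function of the natural exponential family generated by $\mu$. Then (1.1) has such a solution for every positive integer $\lambda$. It is the family generated by a dilation of $\mu^{*\lambda}$, and its variance function is $V/\lambda$; see [6, Proposition 1.1]. This is the reproductive property on which dispersion models [10] are built.

### 1.2. $q$-Exponential Families

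Bryc and Ismail [6, Definition 3.1] replaced (1.1), for $-1<q<1$, by
$$D_{q,m}w(m,u)=w(m,u)\,\frac{u-m}{V(m)},\qquad \lim_{m\to0}w(m,u)=w(0,u)=1,\tag{1.2}$$
where $D_{q,m}f=(f(m)-f(qm))/((1-q)m)$.

Throughout, $V$ is real analytic near $0$ and $V(0)>0$. We call $V$ a *$q$-variance function* if there is a compactly supported $\mu$ such that $w(m,u)\mu(du)$ is a probability measure for all real $m$ near $0$. This measure then has mean $m$ and variance $V(m)$ [6, (3.4), (3.5)]. Every centered, non-degenerate, compactly supported probability measure $\mu$ has a $q$-variance function $V_\mu$; see Proposition 2.2.

Equation (1.2) has no parameter $\lambda$, and we ask whether it can be restored. Put
$$\Lambda_q(V)=\{\lambda>0:\ V/\lambda\text{ is a }q\text{-variance function}\}.$$
The interval of means may depend on $\lambda$, as it must already for $q=0$ [4, Example 4.1]. Dilations of $\mu$ do not change $\Lambda_q(V_\mu)$.

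For $q=0$, the free convolution powers of Nica and Speicher [13] give $[1,\infty)\subset\Lambda_0(V_\mu)$; see [6, Proposition 4.3]. For $q\ne0$ the only earlier information we know of concerns quadratic $V$ [6, Theorem 3.2]. For instance, for the symmetric two-point law and $0<q<1$,
$$\Lambda_q(1-m^2)=\{[1]_q,[2]_q,[3]_q,\dots\}\cup\Big[\frac1{1-q},\infty\Big);\tag{1.3}$$
see Example 2.1. This set interpolates between $[1,\infty)$ and the positive integers, so one might expect it to be contained in every $\Lambda_q(V_\mu)$.

### 1.3. The Threshold for $\lambda$

This expectation is false. By Theorem 3.1, when $0<|q|<1$ the only number common to all the sets $\Lambda_q(V_\mu)$ is $1$. On the other hand, by Theorem 4.1 each of these sets contains a half-line. Our main result says where the half-line begins.

For $R\ge1$ let $\mathcal M_R$ be the set of probability measures on $[-R,R]$ with mean $0$ and variance $1$, and let
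$$\lambda^*(q,R)=\inf\{\lambda_0\ge1:\ [\lambda_0,\infty)\subset\Lambda_q(V_\mu)\text{ for all }\mu\in\mathcal M_R\}.$$

**Theorem 1.1.** *There is an absolute constant $C$ such that for all $0\le q<1$ and $R\ge1$,*
$$\frac19\cdot\frac{q+q^2R^2}{1-q}\ \le\ \lambda^*(q,R)-1\ \le\ C\,\frac{q+q^2R^2}{1-q}.$$

Thus the free threshold $1$ is approached exactly when $qR\to0$, and the half-line disappears as $q\to1$. The proof gives $C=10^{10}$, which we have not tried to improve. We do not determine the order of $\lambda^*-1$ for negative $q$.

Section 2 gives a formula for the Cauchy–Stieltjes transform. Section 3 supplies the lower bound, and Sections 4 and 5 supply the upper bound. Section 6 treats variance functions with $\Lambda_q(V)=(0,\infty)$. A failure of positivity for a different interpolation, Nica's $q$-convolution, was found by Oravecz [14].

### 1.4. Notation

As in [8], $(a;q)_n=\prod_{k=0}^{n-1}(1-aq^k)$ for $0\le n\le\infty$. We write $[n]_q=(1-q^n)/(1-q)$ and $[n]_q!=[1]_q\cdots[n]_q$. The open upper and lower half-planes are $\mathbb C^\pm$, and $G_\nu(u)=\int(u-s)^{-1}\nu(ds)$.

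Given $V$, we put
$$h(x)=\frac{V(x)}{(1-q)x},\qquad z_\lambda(x)=\lambda x+h(x),$$
$$P_\lambda(x,u)=\prod_{j=0}^\infty\Big(1-\frac{u-\lambda q^jx}{h(q^jx)}\Big)=\prod_{j=0}^\infty\frac{z_\lambda(q^jx)-u}{h(q^jx)},\qquad w_\lambda=\frac1{P_\lambda},\tag{1.4}$$
$$g_\lambda(x)=\sum_{k=0}^\infty\frac{P_\lambda(q^{k+1}x,z_\lambda(x))}{h(q^kx)},\tag{1.5}$$
where $1/h(0)=0$. Each quotient $z_\lambda(x)/h(q^jx)$ is analytic at $0$, with value $q^j$. Hence $g_\lambda$ is analytic near $0$. More generally, it is analytic on any open set $U\ni0$ with $qU\subset U$ on which $V$ is analytic and has no zeros.

## 2. Variance Functions and Cauchy–Stieltjes Transforms

In the variable $s=\lambda u$, equation (1.2) for $V/\lambda$ reads $V(m)D_{q,m}w=(s-\lambda m)w$. Its solution is $w_\lambda(m,s)$, which is positive for bounded real $s$ and small real $m$. So $\lambda\in\Lambda_q(V)$ if and only if some compactly supported probability measure $\nu$ satisfies
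$$\int w_\lambda(m,s)\,\nu(ds)=1\quad\text{for all small }m.\tag{2.1}$$
Write
$$w_\lambda(m,s)=\sum_{n=0}^\infty p_n(s;\lambda)\frac{m^n}{[n]_q!}.$$
The difference equation shows that $p_n$ is a polynomial of exact degree $n$ in $s$. Condition (2.1) says that $\int p_n\,d\nu=0$ for $n\ge1$. It therefore has at most one solution, which we denote by $\nu_\lambda$.

**Example 2.1.** Let $0<q<1$ and $\mu=(\delta_{-1}+\delta_1)/2$, so that $V_\mu(m)=1-m^2$. As in the proof of [6, Theorem 3.2],
$$sp_n=p_{n+1}+[n]_q(\lambda-[n-1]_q)\,p_{n-1}.$$
Thus (2.1) forces $\int p_n^2\,d\nu=\prod_{k=1}^n[k]_q(\lambda-[k-1]_q)$. For $\lambda$ outside the set in (1.3), one of these products is negative. For $\lambda$ in that set, Favard's theorem or its finite version provides $\nu_\lambda$, with compact support because the coefficients are bounded. This proves (1.3).

The following criterion reduces to [6, (4.4)] when $q=0$.

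**Proposition 2.1.** *Let $|q|<1$. A compactly supported probability measure $\nu$ satisfies (2.1) if and only if*
$$G_\nu(z_\lambda(x))=g_\lambda(x)\quad\text{for all small }x\ne0.\tag{2.2}$$
*Moreover, $z_\lambda(x)g_\lambda(x)\to1$ as $x\to0$, whether or not such a $\nu$ exists.*

*Proof.* By (1.4),
$$\frac{P_\lambda(qt,u)}{P_\lambda(qt,s)}-\frac{P_\lambda(t,u)}{P_\lambda(t,s)}=(u-s)\,\frac{P_\lambda(qt,u)}{h(t)}\,w_\lambda(t,s).$$
Take $u=z_\lambda(x)$, so that $P_\lambda(x,u)=0$, and sum over $t=q^kx$. The left side telescopes to $1$. Dividing by $u-s$ and integrating, we get
$$G_\nu(z_\lambda(x))=\sum_{k=0}^\infty\frac{P_\lambda(q^{k+1}x,z_\lambda(x))}{h(q^kx)}\int w_\lambda(q^kx,s)\,\nu(ds).\tag{2.3}$$
So (2.1) implies (2.2).

As $x\to0$ we have $P_\lambda(q^{k+1}x,z_\lambda(x))\to(q^{k+1};q)_\infty$ uniformly in $k$. Euler's identity $\sum_kt^k/(q;q)_k=1/(t;q)_\infty$ gives
$$\sum_{k=0}^\infty q^{k(n+1)}(q^{k+1};q)_\infty=(q;q)_n\neq0.$$
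The case $n=0$ proves the last assertion. If $\int w_\lambda\,d\nu=1+cm^n+O(m^{n+1})$ with $c\ne0$, then by (2.3) the two sides of (2.2) differ by $c(1-q)(q;q)_nx^{n+1}/V(0)+O(x^{n+2})$. So (2.2) implies (2.1). ∎

We also need a disc of analyticity for $V_\mu$ which does not shrink as $q\to1$. For $q=0$ the existence of $V_\mu$ is [4, Theorem 3.1].

**Proposition 2.2.** *Let $|q|<1$, $\mu\in\mathcal M_R$ and $\rho=\dfrac{1-|q|}{10(1-q)R}$. Then $\mu$ has a unique analytic $q$-variance function $V_\mu$. It is analytic for $|m|<\rho$ and continuous for $|m|\le\rho$, and there $|V_\mu-1|\le1/3$.*

*Proof.* Consider the continuous functions $w(m,s)$ on $\{|m|\le\rho\}\times[-R,R]$ which are analytic in $|m|<\rho$, are real for real $m$, and satisfy $\|w-1\|_\infty\le1/4$. Put $V_w(m)=\int(s-m)^2w(m,s)\mu(ds)$. Since $\rho\le1/10$, we have $|V_w-1|\le1/3$ and $\|V_w-V_{w'}\|_\infty\le1.01\|w-w'\|_\infty$.

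The Jackson integral $Jf(m)=(1-q)m\sum_kq^kf(q^km)$ satisfies $D_qJf=f$ and has norm at most $1/(10R)$. Also $|s-m|\le1.1R$. Hence the map
$$\mathcal Tw=1+J\big[(s-m)w/V_w\big]$$
satisfies $\|\mathcal Tw-1\|_\infty\le0.11\cdot\frac54\cdot\frac32<\frac14$. Its Lipschitz constant is at most $0.11\,(\frac32+\frac54\cdot\frac94\cdot1.01)<\frac12$. Its fixed point solves (1.2) with $V=V_w$.

The functions $A=\int w\,d\mu-1$ and $B=\int(s-m)w\,d\mu$ vanish at $0$ and satisfy
$$D_qA=B/V,\qquad D_qB=-A+(1-q)mB/V.$$
If both are $O(m^n)$, then both are $O(m^{n+1})$. So $A=0$, and $V$ is a $q$-variance function of $\mu$. Any other analytic $q$-variance function of $\mu$ gives a fixed point of $\mathcal T$ on a smaller disc, where $\mathcal T$ is again a contraction. This proves uniqueness. ∎

## 3. Failure of Positivity for Three-Point Laws

**Theorem 3.1.** *Let $0<|q|<1$ and $\alpha>0$, with $\alpha<1$ if $q<0$. Let $L$ be a compact subset of one of the intervals*
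$$(0,1),\qquad\Big(1,\ \frac{1+\alpha^{-2}}{1-q}\Big).$$
*Then there is a centered probability measure $\mu$ on three points $\alpha,-1/\alpha,\gamma$, with variance greater than $1$, such that $\Lambda_q(V_\mu)\cap L=\emptyset$. The point $\gamma$ can be taken arbitrarily close to*
$$\gamma_0=\frac1{q\alpha}+(1+q)\alpha.$$

Taking $\alpha$ small, we see that every $\lambda\ne1$ fails for some $\mu$. This includes $\lambda=2$ and $\lambda=[2]_q$.

The idea is to add a small atom at $\gamma$ to a two-point law. Formula (2.2) then prescribes a small mass near $\lambda\alpha$, and the sign of that mass changes as $\gamma$ crosses $\gamma_0$.

*Proof.* Symbols without the superscript $\varepsilon$ refer to $V(m)=(\alpha-m)(m+1/\alpha)$, the variance function of the centered law on $\{\alpha,-1/\alpha\}$. With $\beta=\lambda(1-q)-1$ we have
$$h(y)=\frac{(\alpha-y)(1+\alpha y)}{(1-q)\alpha y},\qquad z_\lambda(y)-z_\lambda(x)=\frac{(x-y)(1-\beta xy)}{(1-q)xy}.\tag{3.1}$$
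For $\lambda\in L$ we have $\beta>-1$ and $\beta\alpha^2<1$. For $\lambda=1$ we have $\beta=-q$. Everything below is continuous in $\lambda$, so all choices can be made uniformly on $L$.

*Step 1. The perturbed variance function.* Let $\xi\neq\alpha$ be real and close to $\alpha$, and put $\gamma=z_1(q\xi)$. We have $z_1(q\alpha)=\gamma_0$ and
$$V(\gamma_0)=-\frac{(1+q)(1+q\alpha^2)(1+q^2\alpha^2)}{q^2\alpha^2}<0,$$
so $V(\gamma)<0$. For small $\varepsilon>0$ let $\mu^\varepsilon$ be the centered law on $\{\alpha,-1/\alpha,\gamma\}$ with mass $\varepsilon/|V(\gamma)|$ at $\gamma$. Let $V^\varepsilon$ be its $q$-variance function, and put $\omega^\varepsilon(m)=w_1^\varepsilon(m,\gamma)$.

Integrating the quadratic $V$ against the member of the family with mean $m$ gives
$$V^\varepsilon=V+\varepsilon\omega^\varepsilon.$$
In particular $\mu^\varepsilon$ has variance $1+\varepsilon$. Equation (1.2) becomes
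$$\omega^\varepsilon(qm)=\omega^\varepsilon(m)\Big(1-\frac{(1-q)m(\gamma-m)}{V(m)+\varepsilon\omega^\varepsilon(m)}\Big),\qquad\omega^\varepsilon(0)=1.\tag{3.2}$$
This determines the Taylor coefficients of $\omega^\varepsilon$. On a small disc, $\omega\mapsto1+J[(\gamma-m)\omega/(V+\varepsilon\omega)]$ is a contraction of $\{\|\omega-1\|_\infty\le1\}$, uniformly for small complex $\varepsilon$. Hence $\omega^\varepsilon(m)$ is analytic in $(\varepsilon,m)$ near $(0,0)$.

*Step 2. Analytic continuation.* At $\varepsilon=0$ the bracket in (3.2) equals $(z_1(m)-\gamma)/h(m)$. By (3.1) its zeros are $q\xi$ and $-1/(q^2\xi)$, and its poles are $\alpha$ and $-1/\alpha$. Let $E\subset\mathbb R$ consist of these four numbers multiplied by $q^{-k}$, $k\ge0$. Put $U=\mathbb C\setminus E$, so that $qU\subset U$.

For $m\in U$ the implicit function theorem solves (3.2) uniquely for $\omega^\varepsilon(m)$ in terms of $\omega^\varepsilon(qm)$, near $\varepsilon=0$. Finitely many applications extend $\omega^\varepsilon(m)$ analytically to a neighborhood of any compact subset of $U$, for $|\varepsilon|$ small enough. The same then holds for $xz^\varepsilon_\lambda(x)$ and $g_\lambda^\varepsilon(x)$.

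The points of $E$ coming from $-1/\alpha$ and $-1/(q^2\xi)$ are negative if $q>0$, and have modulus greater than $1$ if $q<0$. Therefore $q^2\xi\in U$, and $\omega=\omega^0$ has simple poles at $q\xi$ and $\xi$.

*Step 3. A necessary condition.* Let $\mathcal C$ be the positively oriented circle $|x-\xi|=d$. We take $d$ so small that the closed disc lies in $\{\beta|x|^2<1\}$ and meets $E\cup\{0\}$ only at $\xi$. Put
$$I(\varepsilon)=\frac1{2\pi i}\oint_{\mathcal C}g^\varepsilon_\lambda(x)\,dz_\lambda^\varepsilon(x).$$
We claim that for small $\varepsilon>0$,
$$\lambda\in\Lambda_q(V^\varepsilon)\ \Longrightarrow\ I(\varepsilon)\ge0.\tag{3.3}$$

Let $\Gamma\subset U$ be the closed lower half of $\mathcal C$ together with the segment from $0$ to $\xi-id$. The function $(1-q)|x|^2\operatorname{Im}z^\varepsilon_\lambda(x)/\operatorname{Im}x$ extends continuously to the real points of $\Gamma$, jointly in $x$ and real $\varepsilon$. At $\varepsilon=0$ it equals $\beta|x|^2-1<0$. So for small $\varepsilon$ the map $z^\varepsilon_\lambda$ sends $\Gamma\setminus\mathbb R$ into $\mathbb C^+$ and has negative derivative at $\xi\pm d$. By continuity, also $z_\lambda^\varepsilon(\xi+d)<z_\lambda^\varepsilon(\xi-d)$.

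Suppose that $\nu$ solves (2.1) for $V^\varepsilon$. The identity $G_\nu\circ z_\lambda^\varepsilon=g^\varepsilon_\lambda$ continues along $\Gamma\setminus\mathbb R$, and by conjugation it holds on $\mathcal C\setminus\mathbb R$. Since $z_\lambda^\varepsilon$ is locally invertible at $\xi\pm d$, the function $G_\nu$ is analytic at the two points $z^\varepsilon_\lambda(\xi\pm d)$. Hence $I(\varepsilon)$ is the $\nu$-measure of the interval between them. This proves (3.3).

*Step 4. The sign of $I$.* The function $g_\lambda$ is analytic inside $\mathcal C$, so $I(0)=0$. Let a dot denote $\partial/\partial\varepsilon$ at $\varepsilon=0$. Integration by parts gives
$$I'(0)=\operatorname*{Res}_{x=\xi}\big(z_\lambda'\,\dot g_\lambda-g_\lambda'\,\dot h\big).$$
Here $\dot h(x)=\omega(x)/((1-q)x)$. By (3.2),
$$\dot h(x)=\frac{q\,h(x)}{z_1(x)-\gamma}\,\dot h(qx),\qquad r(\xi):=\operatorname*{Res}_{x=\xi}\dot h(qx)=\frac{\omega(q^2\xi)\,h(q\xi)}{(1-q)q^2\xi\,z_1'(q\xi)}.$$
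By (1.4) and (3.1), $r(\xi)$ has a finite non-zero real limit $r_0$ as $\xi\to\alpha$. This limit does not depend on $\lambda$.

Combining the terms $k=0,1$ of (1.5), we get $g^\varepsilon_\lambda(x)=\mathcal G^\varepsilon(x,h^\varepsilon(x),h^\varepsilon(qx))$, where
$$\mathcal G^\varepsilon(x,h_0,h_1)=\frac{P^\varepsilon_\lambda(q^2x,\lambda x+h_0)}{h_0}\Big(1-\frac{\lambda(1-q)x}{h_1}\Big)+\sum_{k\ge2}\frac{P^\varepsilon_\lambda(q^{k+1}x,\lambda x+h_0)}{h^\varepsilon(q^kx)}.$$
Since $q^2\xi\in U$, the $\varepsilon$-derivative of $\mathcal G^\varepsilon$ at fixed $h_0,h_1$ has no pole at $\xi$. Thus
$$I'(0)=r(\xi)\Big[z_\lambda'\,\partial_{h_1}\mathcal G+\big(z_\lambda'\,\partial_{h_0}\mathcal G-g_\lambda'\big)\frac{q\,h(\xi)}{z_1(\xi)-z_1(q\xi)}\Big]_{x=\xi}.\tag{3.4}$$

The function $\mathcal G=\mathcal G^0$ does not depend on $\xi$. We now let $\xi\to\alpha$, so that $h(\xi)\to0$. By (3.1),
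$$Q:=P_\lambda(q^2\alpha,\lambda\alpha)=\frac{(\beta q^2\alpha^2;q)_\infty}{(-q^2\alpha^2;q)_\infty}>0,\qquad B:=1-\frac{\lambda(1-q)\alpha}{h(q\alpha)}=\frac{1-q\beta\alpha^2}{1+q\alpha^2}.$$
In this limit
$$h\,\partial_{h_1}\mathcal G\to\frac{Q\lambda(1-q)\alpha}{h(q\alpha)^2},\qquad h^2\,\partial_{h_0}\mathcal G\to-QB,\qquad h^2g'_\lambda\to-QB\,h'(\alpha).$$
We substitute these into (3.4) and use $z_\lambda'-h'=\lambda$, together with
$$h(q\alpha)=\frac{1+q\alpha^2}{q\alpha},\qquad z_\lambda'(\alpha)=-\frac{1-\beta\alpha^2}{(1-q)\alpha^2},\qquad z_1(q\alpha)-z_1(\alpha)=\frac{1+q^2\alpha^2}{q\alpha}.$$
The result is
$$\begin{aligned}\lim_{\xi\to\alpha}h(\xi)\,I'(0)&=\frac{r_0Q\lambda q^2\alpha}{1+q\alpha^2}\Big[\frac{1-q\beta\alpha^2}{1+q^2\alpha^2}-\frac{1-\beta\alpha^2}{1+q\alpha^2}\Big]\\&=\frac{r_0Q\,q^2(1-q)^2\alpha^3}{(1+q\alpha^2)^2(1+q^2\alpha^2)}\,\lambda(\lambda-1).\end{aligned}$$
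This limit is non-zero and has constant sign on $L$, while $h$ changes sign at $\alpha$. So we can fix $\xi$ close to $\alpha$, on the appropriate side, with $I'(0)<0$ for all $\lambda\in L$. Then $I(\varepsilon)<0$ on $L$ for small $\varepsilon>0$, and (3.3) shows that $\mu=\mu^\varepsilon$ has the required property. ∎

## 4. $q$-Exponential Families for Large $\lambda$

In this section $V$ need not be a $q$-variance function. Since $\Lambda_q(cV)=c\Lambda_q(V)$, we may assume $V(0)=1$. The hypothesis below then holds for some $\rho>0$.

**Theorem 4.1.** *Let $|q|<1$. Suppose that $V$ is analytic for $|m|<\rho$, continuous for $|m|\le\rho$, and real for real $m$, with $V(0)=1$ and $|V-1|\le1/2$. If*
$$\lambda\ge\frac{25}{(1-q)\rho^2},$$
*then $V/\lambda$ is a $q$-variance function. The measure $\nu_\lambda$ is carried by an interval $[a_\lambda,b_\lambda]$ and has the continuous density*
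$$f(u)=-\frac1\pi\operatorname{Im}g_\lambda(x(u))>0,\qquad a_\lambda<u<b_\lambda,\tag{4.1}$$
*where $x(u)$ is the unique solution of $z_\lambda(x)=u$ with $|x|<\rho$ and $\operatorname{Im}x<0$.*

For $q=0$ this is a form of the perturbation theorem of Bercovici and Voiculescu [2], and Step 1 below is the conformal mapping argument familiar from that setting. For $q\ne0$ the sign of the series (4.1) is not visible term by term. We show instead that it cannot vanish.

*Proof. Step 1. A signed measure.* Put $T=\rho\sqrt{(1-q)\lambda}\ge5$ and $y=Tx/\rho$. Then
$$z_\lambda(x)=\sqrt{\tfrac{\lambda}{1-q}}\;\zeta(y),\qquad\zeta(y)=y+\frac1y+e(y),\qquad e(y)=\frac{V(x)-1}{y}.$$
We have $|e|\le1/(2T)$ for $|y|\le T$. Hence for $|y|\le2$,
$$|e'(y)|\le\frac1{2T(T-2)}\le\frac1{30},\qquad|e''(y)|\le\frac1{45}.\tag{4.2}$$
It follows that
$$\frac{\operatorname{Im}\zeta(y)}{\operatorname{Im}y}=1-\frac1{|y|^2}+\int_0^1\operatorname{Re}e'(\operatorname{Re}y+it\operatorname{Im}y)\,dt\tag{4.3}$$
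has positive radial derivative for $0<|y|\le2$. So it vanishes on a smooth Jordan curve in $0.9<|y|<1.1$ and is negative inside. On this curve $\zeta$ is real and $|\zeta|\le3$. Let $\Omega_\lambda$ be the enclosed domain in the $x$-plane.

The map $z_\lambda:\Omega_\lambda\cap\mathbb C^-\to\mathbb C^+$ is proper. It has degree one, because large values are taken only near the simple pole at $0$. By Carathéodory's theorem and reflection, $z_\lambda$ maps the lower arc of $\partial\Omega_\lambda$ homeomorphically onto an interval $[a_\lambda,b_\lambda]$. It also maps $\Omega_\lambda$ conformally onto the complement of this interval in the Riemann sphere.

The function $G=g_\lambda\circ z_\lambda^{-1}$ is analytic off the interval and continuous up to it from each side. It commutes with conjugation, and $G(u)\sim1/u$ at infinity. By Cauchy's formula, $G$ is the Cauchy–Stieltjes transform of $f(u)\,du$, with $f$ given by the formula in (4.1) and $\int f=1$. By Proposition 2.1 it remains to prove that $f$ has no zero in $(a_\lambda,b_\lambda)$.

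*Step 2. The density does not vanish.* Fix $u\in(a_\lambda,b_\lambda)$, and let $x_0$ be the corresponding point of the lower arc. Put $\theta=\sqrt{(1-q)/\lambda}$, so that $|\theta u|\le3$. We have
$$\theta y\,(z_\lambda(x)-u)=y^2-\theta uy+V(x).$$
By Rouché's theorem this function has exactly two zeros in $|y|\le T$. They are $x_0$ and $\bar x_0$. Hence $P_\lambda(\cdot,u)$ has simple zeros at these two points.

Suppose that $f(u)=0$. Then $g_\lambda(x_0)=g_\lambda(\bar x_0)=:c$. The meromorphic function
$$F(x)=\frac1{P_\lambda(x,u)}\Big(c-\sum_{k=0}^\infty\frac{P_\lambda(q^{k+1}x,u)}{h(q^kx)}\Big)\tag{4.4}$$
is then analytic at $0$, $x_0$ and $\bar x_0$. It satisfies $(z_\lambda(x)-u)F(x)=h(x)F(qx)-1$, that is,
$$\big(y^2-\theta uy+V(x)\big)F(x)=V(x)F(qx)-\theta y.\tag{4.5}$$
This equation rules out a pole of least modulus. So $F$ is analytic for $|x|<\rho$ and continuous for $|x|\le\rho$.

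Put $F_1=F-F(0)$. Then (4.5) gives
$$y^2F_1(x)=\theta uyF_1(x)-V(x)\big(F_1(x)-F_1(qx)\big)+(\text{a polynomial of degree}\le2).$$
The left side contains only powers $y^n$ with $n\ge3$. We project onto these powers in $L^2$ of the circle $|y|=T$ and obtain
$$T^2\|F_1\|_2\le(3T+3)\|F_1\|_2.$$
Since $T\ge5$, the function $F$ is constant. Now (4.5) reads $(y^2-\theta uy)F=-\theta y$, which is impossible. ∎

**Example 4.1.** By [6, Example 2.2], no multiple of $V(m)=\sqrt{1-m^2}$ is the variance function of a natural exponential family. Theorem 4.1 with $\rho^2=3/4$ shows that $V/\lambda$ is a $q$-variance function whenever $|q|<1$ and $\lambda\ge100/(3(1-q))$.

## 5. Families Close to Free Exponential Families

### 5.1. An Upper Bound for Small $q$

Theorem 4.1 and Proposition 2.2 give a threshold of order $R^2$, which is too large when $q$ is small. In that range we perturb the subordination equation for free convolution powers; compare Belinschi and Bercovici [1].

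**Theorem 5.1.** *Let $0<q\le10^{-3}$ and $\mu\in\mathcal M_R$. If $\lambda\ge1+10^6(q+q^2R^2)$, then $V_\mu/\lambda$ is a $q$-variance function.*

*Proof. Step 1. A reformulation of (1.5).* Take $V=V_\mu$. For $\ell\in\{1,\lambda\}$ and complex $x,u$, put
$$S_\ell(x,u)=\sum_{k\ge1}(1-q^k)\frac{P_\ell(q^{k+1}x,u)}{h(q^kx)},\qquad\Psi_\ell(x,u)=x\,\frac{1-uS_\ell}{1-\ell xS_\ell}.$$
By (1.4),
$$P_\ell(q^{k+1}x,u)-P_\ell(q^kx,u)=(u-\ell q^kx)\frac{P_\ell(q^{k+1}x,u)}{h(q^kx)}.$$
For small $x$ and $u=z_\ell(x)$, summing over $k\ge0$ gives $1=(u-\ell x)g_\ell(x)+\ell xS_\ell$. Equivalently,
$$g_\ell(x)=\frac1{u-\ell\,\Psi_\ell(x,u)},\qquad u=z_\ell(x).\tag{5.1}$$

The function $\Psi_\ell$ involves $V$ only at the points $q^kx$ with $k\ge1$. Put
$$N_\ell(x,u)=q|x|\,(R+|u|+\ell|x|).$$
On the set $N_\ell<1/10$, Proposition 2.2 gives $\sum_{k\ge1}|h(q^kx)|^{-1}\le\frac32q|x|$ and $|P_\ell(q^{k+1}x,u)|\le e^{0.15}$. Thus $|S_\ell|\le2q|x|$. So $\Psi_\ell$ is analytic on this set, and $|\Psi_\ell-x|\le3|x|N_\ell$.

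Now let $N_\ell\le1/100$. We apply Cauchy's estimates with radius $|x|$ in $x$ and radius $1/(20q|x|)$ in $u$. They give $|\partial_x\Psi_\ell-1|\le1/4$ and $|\partial_u\Psi_\ell|\le4q|x|^2$. The function $\Psi_\ell$ is real at real points. Integrating along the segment from $(\operatorname{Re}x,\operatorname{Re}u)$ to $(x,u)$, we obtain the second of the bounds
$$|\Psi_\ell-x|\le0.03|x|,\qquad|\operatorname{Im}\Psi_\ell-\operatorname{Im}x|\le\tfrac14|\operatorname{Im}x|+\tfrac1{100}|x|^2|\operatorname{Im}u|.\tag{5.2}$$

*Step 2. A priori bounds.* Since $\mu$ has mean $0$ and variance $1$, the function $K(z)=z-1/G_\mu(z)$ is the Cauchy–Stieltjes transform of a probability measure [11, Proposition 2.2]. That measure is carried by $[-R,R]$, because $G_\mu$ is analytic and non-zero off this interval. Hence
$$|K(z)|^2\operatorname{Im}z\le-\operatorname{Im}K(z)\quad(z\in\mathbb C^+),\qquad|K(z)|\le\frac1{|z|-R}\quad(|z|>R).\tag{5.3}$$

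Put $t=\lambda-1$. For $u\in\mathbb C^+$ consider
$$\Phi_u(x)=\Psi_1(x,u-tx)-K(u-tx)$$
on the half-disc $H_u=\{x:\ \operatorname{Im}x\le0,\ N_\lambda(x,u)\le1/100\}$. This function is analytic near $H_u$, because $u-tx\in\mathbb C^+$ and $N_1(x,u-tx)\le N_\lambda(x,u)$.

Let $x\in H_u$ be a zero of $\Phi_u$, and put $z=u-tx$. Then $x\ne0$, since $K(z)\ne0$. By (5.2) and (5.3),
$$0.94|x|^2\operatorname{Im}z\le\tfrac54|\operatorname{Im}x|+\tfrac1{100}|x|^2\operatorname{Im}z.$$
Therefore
$$|\operatorname{Im}x|\ge\tfrac12|x|^2\operatorname{Im}z=\tfrac12|x|^2\big(\operatorname{Im}u+t|\operatorname{Im}x|\big).\tag{5.4}$$
So $\operatorname{Im}x<0$ and $t|x|^2\le2$. The second bound in (5.3) gives $|x||z|\le R|x|+2$. Consequently
$$N_\lambda(x,u)\le q\Big(6+2R\sqrt{2/t}+2/t\Big)<0.009.$$
Thus $\Phi_u$ has no zero on $\partial H_u$. By the argument principle, the number of its zeros in $H_u$ does not depend on $u\in\mathbb C^+$.

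*Step 3. The measure $\nu_\lambda$.* Let $u\to i\infty$ along the imaginary axis. The radius of $H_u$ is asymptotic to $1/(100q|u|)\ge10/|u|$, while $|K(u-tx)|\sim1/|u|$. So $|\Phi_u(x)-x|<|x|$ on the full circle of that radius, and $\Phi_u$ has exactly one zero inside it.

The small solution $x\sim1/((1-q)u)$ of $z_\lambda(x)=u$ lies in $H_u$ and satisfies $z_1(x)=u-tx$. By (2.2) for $\mu$ and (5.1) with $\ell=1$, it is a zero of $\Phi_u$.

Hence for every $u\in\mathbb C^+$ the function $\Phi_u$ has exactly one zero $x(u)$ in $H_u$. This zero is simple, so it depends analytically on $u$. By (5.2) and (5.4),
$$-\operatorname{Im}\Psi_\lambda(x(u),u)\ge\tfrac34|\operatorname{Im}x(u)|-\tfrac1{100}|x(u)|^2\operatorname{Im}u>0.$$
So $G(u)=1/(u-\lambda\Psi_\lambda(x(u),u))$ maps $\mathbb C^+$ into $\mathbb C^-$.

By (5.1), near infinity $G$ coincides with $g_\lambda\circ z_\lambda^{-1}$. The latter is analytic there, real on the real axis, and asymptotic to $1/u$. Therefore $G=G_\nu$ for a compactly supported probability measure $\nu$, and (2.2) holds. ∎

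### 5.2. Proof of Theorem 1.1

For $q=0$ we have $\lambda^*=1$ by [6, Proposition 4.3]. Let $q>0$.

The upper bound for $q\le10^{-3}$ follows from Theorem 5.1. For $q>10^{-3}$, Proposition 2.2 and Theorem 4.1 with $\rho=1/(10R)$ give
$$\lambda^*\le\frac{2500R^2}{1-q}\le10^{10}\,\frac{q^2R^2}{1-q}.$$

By (1.3) we have $\lambda^*-1\ge q/(1-q)$. This gives the lower bound when $qR^2\le8$.

When $qR^2>8$, we take $\alpha=2/(qR)$ in Theorem 3.1. Then
$$\max\{\alpha,1/\alpha\}<\gamma_0=\frac R2+\frac{2(1+q)}{qR}<R.$$
The measures in that theorem have variance greater than $1$, so after dilation to variance $1$ they belong to $\mathcal M_R$. Since $L$ is arbitrary,
$$\lambda^*-1\ge\frac{q+q^2R^2/4}{1-q}.\qquad∎$$

## 6. Infinite Divisibility

For $q=0$ and $q=1$, admissibility of all $\lambda>0$ corresponds to infinite divisibility [6, Remark 1.2 and Proposition 4.3]. For $q=0$, adding $m^2$ to a variance function with $V(0)=1$ produces an infinitely divisible one [5, Theorem 1.2(v)]. We conclude with a counterpart for $|q|<1$.

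**Theorem 6.1.** *Let $q$, $V$ and $\rho$ be as in Theorem 4.1, and let*
$$V_b(m)=V(m)+bm^2,\qquad b\ge\frac{49}{(1-|q|)^2\rho^2}.$$
*Then $\Lambda_q(V_b)=(0,\infty)$. Moreover, let $\nu_t$ and $p_n(\cdot\,;t)$ be the measures and polynomials associated with $V_b$. There is a Markov process $(X_t)_{t\ge0}$ with $X_0=0$ such that $X_t$ has law $\nu_t$ for $t>0$ and each $p_n(X_t;t)$ is a martingale.*

For quadratic $V$ these are $q$-Meixner processes of Bryc and Wesołowski [7], and (6.1) below extends their factorization of generating functions. For $q=0$ compare Biane [3].

*Proof.* In this proof, symbols without a tilde refer to $V$. Let $\lambda>\kappa\ge\kappa_0:=b/(1-q)$ and $v\in[a_\kappa,b_\kappa]$. We repeat the proof of Theorem 4.1 for
$$\widetilde V(x)=V(x)+(1-q)x(\kappa x-v)$$
with parameter $\lambda-\kappa$. The corresponding functions are
$$\widetilde h=z_\kappa-v,\qquad\widetilde z=z_\lambda-v,\qquad\widetilde w(m,s-v)=\frac{w_\lambda(m,s)}{w_\kappa(m,v)}.\tag{6.1}$$
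So the conformal map of Step 1 is only translated. Two points need to be checked. For both we use that the values of $T$ attached to $\kappa$ and $\lambda$ are at least $7/(1-|q|)$.

First, $\widetilde g$ is analytic near $\overline{\Omega}_\lambda$. Indeed, $\widetilde V$ has no zero in $\Omega_\kappa$, because $z_\kappa$ omits $v$ there. We have $\overline\Omega_\lambda\subset\Omega_\kappa$, because $\operatorname{Im}z_\kappa/\operatorname{Im}x=\operatorname{Im}z_\lambda/\operatorname{Im}x-(\lambda-\kappa)$. Finally, (4.2) and (4.3) for $\kappa$ give $\big||y|^{-2}-1\big|\le(1-|q|)/70$ on $\partial\Omega_\kappa$. This implies $q\Omega_\kappa\subset\Omega_\kappa$.

Second, the density does not vanish. A zero at $u\in(a_\lambda,b_\lambda)$ would produce, as in (4.4), a function $F$ analytic for $|x|<\rho$ and continuous for $|x|\le\rho$, with $(z_\lambda(x)-u)F(x)=(z_\kappa(x)-v)F(qx)-1$. With $y,\theta,T$ attached to $\lambda$ and $\eta=\kappa/\lambda<1$, this reads
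$$\big(y^2-\theta uy+V(x)\big)F(x)=\big(\eta y^2-\theta vy+V(x)\big)F(qx)-\theta y,$$
where $|\theta u|,|\theta v|\le3$. The projection onto the powers $y^n$, $n\ge3$, now gives
$$T^2(1-|q|)\|F_1\|_2\le(6T+3)\|F_1\|_2.$$
So $F$ is constant. The coefficient of $y^2$ then gives $F=0$, and the coefficient of $y$ gives $\theta=0$, a contradiction.

Thus there are probability measures $\Pi_{\kappa,\lambda}(v,ds)$ on $[a_\lambda,b_\lambda]$ with $\int\widetilde w(m,s-v)\,\Pi_{\kappa,\lambda}(v,ds)=1$ for small $m$. By (6.1),
$$\int p_n(s;\lambda)\,\Pi_{\kappa,\lambda}(v,ds)=p_n(v;\kappa),\qquad n\ge0.\tag{6.2}$$
These relations determine the moments of $\Pi_{\kappa,\lambda}(v,\cdot)$. They therefore imply weak continuity in $v$ and the Chapman–Kolmogorov equations.

Since $\nu_{\kappa_0}$ is centered, $0\in[a_{\kappa_0},b_{\kappa_0}]$. Start the resulting Markov process from $0$ at time $\kappa_0$, and let $X_t$ be its position at time $\kappa_0+t$. For $(\kappa,v)=(\kappa_0,0)$ we have $\widetilde V=V_b$. So the law of $X_t$ solves (2.1) for $V_b$ with parameter $t$, for every $t>0$.

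By (6.1), the polynomials of $V_b$ have the generating function $w_{\kappa_0+t}(m,s)/w_{\kappa_0}(m,0)$. They are linear combinations of the $p_n(s;\kappa_0+t)$ with coefficients independent of $t$, so (6.2) gives the martingale property. ∎
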